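# Random Stragglers Trap Fully Asynchronous Policy Evaluation over Undirected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows how far the linear rate of APP-SAG, the fully asynchronous policy evaluation method of Sha et al., can be improved. Take an undirected ring of $n$ nodes with random clock phases and no communication delays, and let each node independently run at half speed with a fixed probability. We prove that the optimally tuned time constant $T^\star$ of APP-SAG is $\exp(\Theta(\sqrt n))$, and that $(\log T^\star)/\sqrt n$ converges in law to an explicit Brownian functional. If all nodes kept the pace of the stragglers, the time constant would be polynomial. Moreover, on *every* undirected network of bounded degree, some delay-free order of updates makes it exponential in the diameter. Both results rest on an exact trace identity for periodic schedules with cyclic sampling, which bounds the effect of stepsize tuning by hitting times.

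## 1 Introduction

In distributed policy evaluation, the nodes of a network hold different transitions of a Markov decision process and jointly fit the value function of a fixed policy. A synchronous method advances at the pace of its slowest node. Fully asynchronous methods are meant to remove this bottleneck: a node updates whenever it is ready, using whatever messages have arrived.

Sha, Zhang, You, Zhang and Başar [1] proposed such a method, APP-SAG. It combines push-pull gradient tracking [2, 3], the stochastic average gradient (SAG) [4] and the message buffers of [5]. They prove a linear rate $\mathcal O(c^k)$ and report experiments in which a slow node does little harm. Their bound on $1/(1-c)$, however, is a power of $(nb)^{d_gb}$, where $d_g$ is the diameter and $b\ge n$ measures the asynchrony. On a ring this is $\exp(\Omega(n^2\log n))$. The related guarantees in [5, 7] are also exponential.

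It is natural to suspect the analysis. In [5], such rates are attributed to heavily unbalanced digraphs, widely different speeds and maximal delays. On undirected networks, asynchronous DeGroot averaging takes polynomial time [8], and asynchronous gossip can outperform its synchronous version [9]. One would therefore expect APP-SAG to be polynomial on an undirected network with comparable speeds and no delays.

The lower bounds known to us do not decide this question. Equal-neighbor averaging can be exponentially slow on undirected graphs that are rewired at every step [10, 11], but these examples use growing degrees and involve no stepsize. Exact worst-case rates of gradient tracking are known in the synchronous case [12]. Recently, Wang, He, Alghunaim and Yuan [13] showed that stochastic push-pull can lose its linear speedup on periodic digraphs with designed weights. Their bound concerns the noise term rather than the linear rate.

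In this work, we show that the expectation is false, even without an adversary. Averaging a buffer and then emptying it can make a stretch of nodes pass information more readily in one direction than in the other. Randomly placed stragglers create a random potential, and the iterates are trapped in its valleys like Sinai's random walk [14]. The link between valley depths and small eigenvalues is known for that walk [15]. What is new is that clocks alone produce such a potential on a symmetric network, and that tuning does not remove its effect.

The second point is the main difficulty. APP-SAG is not a Markov chain, and perturbation arguments do not cover large stepsizes. We use an identity for $\sum_\lambda\lambda/(1-\lambda)$, summed over the eigenvalues of the algorithm, that is exact for all stepsizes. It is modeled on the spectral formula for Kemeny's constant [16]. The contributions are as follows.

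- **(a)** We bound the optimally tuned time constant above and below by powers of one hitting-time parameter. On undirected networks of bounded degree, the bounds match up to a polynomial in $n$.
- **(b)** We show that an exponential dependence on $d_g$ is necessary on every such network.
- **(c)** We prove a Brownian limit law for a ring with random stragglers.

Section 2 formulates the problem, and Section 3 states the results. Section 4 presents the trace identity, Section 5 computes two examples of the drift, and Section 6 concludes. The remaining proofs are in the appendices.

*Notation.* $\mathbf 1$ is the all-ones vector, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ are operator norms. When they act on stacked vectors, scalar matrices and vectors such as $R$ and $\mathbf 1$ stand for their Kronecker products with $I_{2d}$.

## 2 Problem formulation

### 2.1 Policy evaluation over networks

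Let $\mathcal G$ be a strongly connected digraph with $n\ge2$ nodes and diameter $d_g$. The neighbor sets $\mathcal N^i_{in}$ and $\mathcal N^i_{out}$ contain $i$ and have at most $\Delta$ elements. Node $i$ holds $m_i$ samples, where $1\le m_i\le r$, and $m=\sum_im_i$.

A sample $e$ with features $\phi_e,\phi'_e\in\mathbb R^d$ and reward $\mathcal R_e$ defines
$$A_e=\phi_e(\phi_e-\gamma\phi_e')^\top,\qquad b_e=\mathcal R_e\phi_e,\qquad C_e=\phi_e\phi_e^\top,$$
where $\gamma\in(0,1)$ is the discount factor. As in [1], a sample may also be a mini-batch, in which case these are averages. The mean squared projected Bellman error, with regularization $\rho\ge0$, has the saddle-point form [1, 6]
$$\min_\theta\max_\omega\ \frac1m\sum_eJ_e,\qquad J_e=\omega^\top(A_e\theta-b_e)-\tfrac12\omega^\top C_e\omega+\tfrac\rho2|\theta|^2 .\tag{1}$$
Write $z=[\theta;\omega]$ and $\nabla J_e=[\nabla_\theta J_e;-\nabla_\omega J_e]$. The Jacobian of $\nabla J_e/m$ is
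$$H_e=\frac1m\begin{bmatrix}\rho I&A_e^\top\\-A_e&C_e\end{bmatrix},\qquad\text{and we put }\bar H=\sum_eH_e.\tag{2}$$

**Assumption 1.** $\hat A=\frac1m\sum_eA_e$ is invertible and $\hat C=\frac1m\sum_eC_e$ is positive definite.

Then (1) has a unique solution $z^*$, and all eigenvalues of $\bar H$ have positive real part. Indeed, an eigenvector for any other eigenvalue would satisfy $\omega=0$ and $\hat A\theta=0$.

### 2.2 Conditioning and leverage

The condition number is $Q=\beta\chi\ge1$, where
$$\beta=\sum_e\|H_e\|_2,\qquad \chi=\sup_{\operatorname{Re}w\ge0}\|(wI+\bar H)^{-1}\|_2.$$
The *leverages* $\ell_{1,e},\ell_{2,e}$ are the traces of the two diagonal $d\times d$ blocks of $\bar H^{-1}H_e$. Thus $\sum_e\ell_{k,e}=d$ for $k=1,2$. Since $H_e^\top=SH_eS$ with $S=\operatorname{diag}(I,-I)$, the matrix $H_e\bar H^{-1}$ has the same block traces.

Let $\ell$ be the smallest leverage. We call the data *regular* if $\ell>0$ and $d,Q,1/\ell$ are bounded by a fixed polynomial in $n$.

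*Tabular data.* Every tabular problem with $\rho=0$ has $\ell\ge(1-\gamma)/m$. To see this, note that for $\rho=0$ both leverages equal $\operatorname{tr}(\hat A^{-1}A_e)/m$. In the tabular case $\hat A^{-1}=N\hat C^{-1}$, where $N$ is the discounted occupation matrix of the empirical chain. A transition from $s$ to $s'$ has leverage $(N_{ss}-\gamma N_{s's})/(m\hat C_{ss})$. The claim follows from $N_{s's}\le N_{ss}$ and $\hat C_{ss}\le1\le N_{ss}$.

*The test instance.* Let $\rho=0$, and let the chain cycle through four states with features $(1,0),(0,0),(0,2),(0,0)$ and arbitrary rewards. Each sample is a mini-batch of one lap, so $A_e=C_e=\frac14\operatorname{diag}(1,4)$. These data are regular, and $Q$ is an absolute constant.

## 3 The APP-SAG and its optimal rate

### 3.1 The APP-SAG

We allow a separate stepsize matrix $E_e=\operatorname{diag}(\eta_{1,e}I_d,\eta_{2,e}I_d)\succ0$ for each sample. In [1] these matrices are all equal. Each node stores the last gradient $\hat g_e$ computed for each of its samples.

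> **Algorithm 1** (APP-SAG [1]: one update of node $i$ with sample $e$)
>
> 1. Let $z$ be the average of the $\tilde z$-messages in the buffer, and $y$ the sum of the $\tilde y$-messages. Empty the buffer.
> 2. Set $y\leftarrow y+(\nabla J_e(z)-\hat g_e)/m$ and $\hat g_e\leftarrow\nabla J_e(z)$.
> 3. Send $\tilde z=z-E_ey$ and $\tilde y=y/|\mathcal N^i_{out}|$ to every node of $\mathcal N^i_{out}$.

### 3.2 Matching lower and upper bounds

**Assumption 2.** Messages are delivered instantly. Time is divided into epochs. In each epoch every sample is used once, and the $m$ updates always occur in the same order.

Such schedules satisfy the asynchrony and sampling assumptions of [1] with $b=m+1$ and $K=r$. We identify updates with samples and number them $1,\dots,m$ in their order.

Let $z^t_e$ be the average minus $z^*$, and $y_e^t$ the value of $y$ after step 2, at update $e$ of epoch $t$. The state $(z^t,y^t)$ is a fixed linear function of $(z^{t-1},y^{t-1})$; see (6). A state is *consistent* if the unread $\tilde y$-messages sum to $\frac1m\sum_e\hat g_e$. This is the tracking identity of [1], and every update preserves it.

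Let $\varrho$ be the spectral radius of the epoch map on consistent states. For stepsizes $E=\operatorname{diag}(E_e)$, the *time constant* is $T(E)=1/(1-\varrho)$ if $\varrho<1$, and $T(E)=\infty$ otherwise. The rate per update is $c=\varrho^{1/m}$.

Write $f\to e$ if a message sent at update $f$ is read at update $e$. We use two irreducible Markov chains on $\{1,\dots,m\}$.

- The *pull chain* $R$ moves from $e$ to a uniformly chosen $f$ with $f\to e$.
- The *push chain* $P$ moves from $f$ to a uniformly chosen $e$ with $f\to e$.

Let $\tau^R_f$ and $\tau^P_f$ be their expected hitting times of $f$ from the worst starting points, and define
$$\Lambda=\min_f\,(\tau_f^R+\tau_f^P).\tag{3}$$
Below, $C$ denotes constants that depend only on $r$ and $\Delta$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

*(a) If $\ell>0$ and $T(hE)<\infty$ for some $h>1$, then*
$$T(E)\ge\Big(1-\frac1h\Big)\frac{\ell\,\Lambda}{4d\,m^4}.$$
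*On the test instance, $T(E)\ge\Lambda/(6m^5)$ for every $E$.*

*(b) Some $E=\eta I$ satisfies $T(2E)<\infty$ and $T(E)\le CQ^2n^7\Lambda^4$. If $\mathcal G$ is undirected, it also satisfies $T(E)\le CQ^2n^{11}\Lambda$.*

Let $T^\star$ be the infimum of $T(E)$ over all $E$ with $T(2E)<\infty$. For regular data on undirected networks, with $r$ and $\Delta$ fixed, Theorem 1 gives
$$\log T^\star=\log\Lambda+\mathcal O(\log n).\tag{4}$$
On the test instance, (4) and the next two theorems also hold for the infimum over **all** positive stepsizes.

**Theorem 2.** *Fix $\Delta$ and $r>2\Delta+1$. Let $\mathcal G$ be any connected undirected network, let $m_i=r$ for all $i$, and let the data be regular. Some order of updates gives*
$$\log T^\star\ge\frac{d_g}{4}\log\frac{r-1}{2\Delta}-\mathcal O(\log n),$$
*and every order gives $\log T^\star\le d_g\log(r\Delta)+\mathcal O(\log n)$.*

For these schedules, the exponent in [1] has order $d_g\,n\log n$. Theorem 2 shows that the factor $n\log n$ can be removed and the factor $d_g$ cannot.

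Our main result needs no adversarial order. On the undirected ring, give node $i$ an integer speed $a_i\ge1$ and a phase $\varphi_i$, and let it update at the times $\varphi_i+k/a_i$, $k\in\mathbb Z$. It holds $m_i=La_i$ samples for a fixed integer $L$, so the load is balanced and an epoch lasts $L$ time units. Nodes of speed 1 are *stragglers*.

For a continuous $w$ on $[0,1]$ with $w(0)=0$, put $w(t+1)=w(t)+w(1)$ and
$$\mathcal D(w)=\min_{0\le o\le1}\ \max_{o\le t_1\le t_2\le t_3\le o+1}\big[\min\{w(t_1),w(t_3)\}-w(t_2)\big].\tag{5}$$
This is the depth of the deepest valley that survives the best cut of the ring.

**Theorem 3.** *Let the speeds be i.i.d. and bounded, with $0<\Pr(a_i=1)<1$. Let the phases be i.i.d. uniform on $[0,1)$ and independent of the speeds. There is $\sigma>0$, depending only on the law of the speeds, such that for regular data*
$$\frac{\log T^\star}{\sqrt n}\ \longrightarrow\ \sigma\,\mathcal D(B)\quad\text{in distribution},$$
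*where $B$ is a standard Brownian motion. Moreover, $0<\mathcal D(B)<\infty$ almost surely.*

**Remark 1.** Suppose that every node instead accumulates its gradients and makes one update per epoch. The gradient work is unchanged, and $Q$ does not increase. Both chains become lazy simple random walks, so $\Lambda=\mathcal O(n^2)$ and Theorem 1(b) gives a polynomial time constant. Thus not waiting for the stragglers costs a factor $\exp(\Theta(\sqrt n))$, however small their fixed density.

## 4 The trace identity approach

### 4.1 One epoch as a linear map

Say that an arrow $f\to e$ *wraps* if $f\ge e$, that is, if the message is read in the next epoch. Split $R=R_0+R_1$ and $P=P_0+P_1$, where $R_1$ and $P_1$ contain the wrapping transitions. With $H=\operatorname{diag}(H_e)$, Algorithm 1 reads
$$\begin{aligned}z^t&=R_0(z^t-Ey^t)+R_1(z^{t-1}-Ey^{t-1}),\\ y^t&=P_0^\top y^t+P_1^\top y^{t-1}+H(z^t-z^{t-1}).\end{aligned}\tag{6}$$
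In the order $z_1,y_1,z_2,y_2,\dots$, this system is unit lower triangular in the unknowns of epoch $t$. It therefore defines the epoch map $M$.

Put $R(x)=R_0+xR_1$, $P(x)=P_0+xP_1$ and $s=1-x$. Then
$$\det(I-xM)=\det\begin{bmatrix}I-R(x)&R(x)E\\-sH&I-P(x)^\top\end{bmatrix}.\tag{7}$$
The second line of (6) conserves $\mathbf 1^\top P_1^\top y-\mathbf 1^\top Hz\in\mathbb R^{2d}$. The consistent states form the kernel $\mathcal S$ of this quantity. Hence (7) equals $s^{2d}\prod_\lambda(1-x\lambda)$, where $\lambda$ runs over the eigenvalues of $M$ on $\mathcal S$.

### 4.2 The identity and its consequence

**Lemma 1.** *Fix $E$ and use the stepsizes $hE$, $h>0$. Then $1$ is not an eigenvalue on $\mathcal S$, and*
$$\Sigma(h):=\sum_\lambda\frac{\lambda}{1-\lambda}=\frac{\Sigma_{-1}}h+\Sigma_0+\Sigma_1h,\tag{8}$$
*where the real coefficients do not depend on $h$, and $\Sigma_{-1}\ge0$.*

**Lemma 2.** *If $\ell>0$, then $\Sigma_0\ge2\ell\Lambda/m^2-4d(mn+1)$.*

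Both lemmas are proved in Appendix A. We have no control of $\Sigma_1$, but two values of $h$ eliminate it.

*Proof of Theorem 1(a).* We may assume that $T=T(E)<\infty$. There are at most $4dm$ eigenvalues. For the stepsizes $E$ they satisfy $|\lambda/(1-\lambda)|\le T-1$. For the stepsizes $hE$ they lie in the unit disc, so $\operatorname{Re}\frac\lambda{1-\lambda}\ge-\frac12$. By (8),
$$(h-1)\Sigma_0\le h\Sigma(1)-\Sigma(h)\le4dm\,hT .$$
Lemma 2 now gives
$$\Big(1-\frac1h\Big)\frac{\ell\Lambda}{2dm^3}\le T+n+1\le2mT,$$
which is the first claim.

The test instance splits into two independent problems with $d=1$ and $\ell=1/m$. The matrices $H_e$ of the second are four times those of the first. After rescaling $y$, the second problem is the first one run with the stepsizes $4E$. So if $T(E)<\infty$, the first claim applies to the first problem with $h=4$. ∎

**Remark 2.** $T(E)$ describes the worst consistent state. We do not prove that the particular initialization in [1] always excites the slowest mode. However, if every $H_e$ is invertible, as in the test instance, each mode with $\lambda\ne0$ on $\mathcal S$ is excited by perturbing one suitable average once, for example by rounding. Such a perturbation is an input to the first line of (6) and preserves consistency. A mode that no such input excites would give a nonzero left null vector $(0,\upsilon^\top)$ of the matrix in (7) at $x=1/\lambda$. This forces $s\upsilon^\top H=0$, which is impossible.

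## 5 Examples

Consider two consecutive stragglers on the ring, and identify updates whose times agree modulo 1. Let $c^+$ be the sum, over the updates of the right neighbor of the left straggler, of the probability that the pull chain reaches the right straggler before the left one. Define $c^-$ by exchanging left and right. The segment creates a drift when $c^+\ne c^-$.

### 5.1 One node of speed $a\ge3$

Let the only inner node read the left straggler at its first update and the right straggler at its second. Its other updates read only its own message.

Let $x_k$ be the probability of exiting to the right from its $k$th update. Then $x_2=\dots=x_a$, $x_1=x_a/2$ and $x_2=(x_1+1)/2$. Thus $x_1=1/3$, $x_2=2/3$, and
$$c^+=\frac{2a-1}3,\qquad c^-=\frac{a+1}3 .$$

### 5.2 Two nodes of speed 2

Let the left inner node update at times $0,\frac12$, the right one at $\frac14,\frac34$, and both stragglers at $\frac78$. The right-exit probabilities $x_1,x_2$ and $x_1',x_2'$ of the two inner nodes satisfy
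$$3x_1=x_2+x_2',\quad 2x_2=x_1+x_1',\quad3x_1'=x_2'+x_1+1,\quad2x_2'=x_1'+x_2 .$$
The solution is $(x_1,x_2,x_1',x_2')=(5,7,9,8)/14$. Hence $c^+=12/14$ and $c^-=11/14$.

For $n$ divisible by 12, fill the four quarters of the ring alternately with copies of this segment and of its mirror image. Formula (14) below then gives $\log T^\star=\frac n{12}\log\frac{12}{11}+\mathcal O(\log n)$. A bad placement of half-speed nodes thus makes the time constant exponential in $n$.

Both examples are unchanged by small perturbations of the phases. Their drifts are modest, so the effect is asymptotic and does not conflict with the experiments of [1], which use at most 16 nodes.

## 6 Conclusion

The exponential time constant of APP-SAG is not only an artifact of its analysis. It persists on undirected networks with perfect links, and random stragglers on a ring already cause a stretched-exponential slowdown.

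The results use periodic schedules and cyclic sampling. Poisson clocks, incommensurate speeds and random reshuffling remain open. The lower bounds also do not cover methods such as [7], which keep the latest message of each neighbor with a fixed weight.

## Appendix A: Proof of Theorem 1

### A.1 Notations and preliminaries

We state the facts for $R$. The same facts hold for $P$, with $v$ in place of $u$.

The matrix $\Pi=(I-R_0)^{-1}R_1$ is stochastic: it is the chain observed after each wrapping step. Its eigenvalue 1 is simple, since $\Pi z=z$ is equivalent to $Rz=z$. Let $\pi$ be its stationary law, and put $u^\top=\pi^\top(I-R_0)^{-1}$. Then $u^\top R=u^\top$ and $u^\top\mathbf 1\ge1$. The entries of $(I-R_0)^{-1}$ are probabilities, so Kac's return-time formula gives
$$\frac1{1+\tau_f^R}\le u_f\le1.\tag{9}$$

Since $I-R(x)=(I-R_0)(I-x\Pi)$, we have
$$\det(I-R(x))=c_Rs\,\big(1+k_Rs+\mathcal O(s^2)\big)$$
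for constants $c_R\ne0$ and $k_R$. Moreover,
$$\begin{aligned}G_R&:=(I-R(x))^{-1}R(x)=s^{-1}\mathbf 1u^\top+\check G_R(s),\\G_P&:=(I-P(x)^\top)^{-1}=s^{-1}v\mathbf 1^\top+\check G_P(s),\end{aligned}\tag{10}$$
where $\check G_R$ and $\check G_P$ are analytic at $s=0$.

All positive entries of $R$ and $P$ are at least $p_0=1/(r\Delta)$. If the node of $e$ is at distance $g$ from the node of $f$, some sequence $f\to\dots\to e$ has at most $g+r$ arrows. To obtain it, follow a shortest path, and then the messages that the last node sends to itself. Each chain traverses this sequence, in its own direction, with probability at least $p_0^{g+r}$. Repeated trials give
$$\tau_f^R,\ \tau_f^P\le(d_g+r)(r\Delta)^{d_g+r}.\tag{11}$$

On an undirected network, the node occupied by the push chain performs a simple random walk with a loop at each node. By the commute-time identity [17], its hitting times are at most $\Delta n^2$. Repeated trials again give
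$$\tau^P_f\le p_0^{-r}(\Delta n^2+r)\le Cn^2\quad\text{for all }f.\tag{12}$$

### A.2 Proof of Lemma 1

By a Schur complement, (7) with stepsizes $hE$ equals
$$\big[\det(I-R(x))\det(I-P(x))\big]^{2d}\,\det(I+hs\,G_REG_PH),$$
where the determinants in brackets are $m\times m$.

The matrix $\bar E=u^\top Ev=\sum_fu_fv_fE_f$ is diagonal and positive definite. By (10), $sG_REG_P=s^{-1}U_1\bar EU_2+sW$, where
$$U_1=\mathbf 1+s\check G_REv\bar E^{-1},\qquad U_2=\mathbf 1^\top+s\bar E^{-1}u^\top E\check G_P,$$
$$W=\check G_R(E-Ev\bar E^{-1}u^\top E)\check G_P .$$
Sylvester's determinant identity turns $\det(I+hs\,G_REG_PH)$ into
$$\det(I+hsWH)\,\det\big(I_{2d}+hs^{-1}\bar E\,U_2H(I+hsWH)^{-1}U_1\big).$$
Here
$$U_2H(I+hsWH)^{-1}U_1=\bar H+s\big(K-h\,\mathbf 1^\top HW(0)H\mathbf 1\big)+\mathcal O(s^2),$$
$$K=\mathbf 1^\top H\check G_R(0)Ev\bar E^{-1}+\bar E^{-1}u^\top E\check G_P(0)H\mathbf 1 .$$

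Collecting the factors and dividing by $s^{2d}$, we obtain
$$\prod_\lambda(1-\lambda+s\lambda)=(c_Rc_Ph)^{2d}\det(\bar E\bar H)\Big[1+s\Big(\frac{\Sigma_{-1}}h+\Sigma_0+\Sigma_1h\Big)+\mathcal O(s^2)\Big],$$
where $\Sigma_1$ does not depend on $h$ and
$$\Sigma_{-1}=\operatorname{tr}(\bar H^{-1}\bar E^{-1}),\qquad\Sigma_0=2d(k_R+k_P)+\operatorname{tr}(\bar H^{-1}K).$$
The value at $s=0$ is nonzero, so 1 is not an eigenvalue. The logarithmic derivative at $s=0$ gives (8). Finally, $\bar H+\bar H^\top\succeq0$ implies that $\bar H^{-1}$ has a nonnegative diagonal. Hence $\Sigma_{-1}\ge0$. ∎

### A.3 Proof of Lemma 2

For $k=1,2$, let $w_{k,f}$ be the probability weights proportional to $u_fv_f\eta_{k,f}$. Expanding $\operatorname{tr}(\bar H^{-1}K)$ and using $\sum_e\ell_{k,e}=d$ gives
$$\Sigma_0=\sum_{k=1}^2\sum_{e,f}\ell_{k,e}\,w_{k,f}\,(\Gamma^R_{ef}+\Gamma^P_{ef}),\tag{13}$$
where
$$\Gamma^R_{ef}=k_R+\frac{[\check G_R(0)]_{ef}}{u_f},\qquad\Gamma^P_{ef}=k_P+\frac{[\check G_P(0)]_{fe}}{v_f}.$$
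The stepsizes enter (13) only through the weights.

Fix $f$. Let $N$ and $N^+$ count the wrapping steps of the pull chain until its first visit to $f$ at a time $\ge0$ and $\ge1$, respectively. A prime denotes deletion of row and column $f$. The strong Markov property and Cramer's rule give, for $0<x<1$,
$$\det(I-R(x))\,[G_R]_{ef}=\det(I-R'(x))\;\mathbb E_e\big[x^{N^+}\big].$$
Take logarithmic derivatives in $s$ at 0. With $Z=(I-R')^{-1}$, this gives
$$\Gamma^R_{ef}=\operatorname{tr}(ZR_1')-\mathbb E_eN^+ .$$

Put $\nu^R_f=\max_g\mathbb E_gN$. Consider a wrapping transition from $g$ to $g'$ with $g,g'\ne f$. After its first use, the expected number of further uses before hitting $f$ is $Z_{g'g}[R_1]_{gg'}$. There are at most $(m-1)n$ such transitions, and the step into $f$ adds at most one to $N$. Therefore $\nu_f^R\le\operatorname{tr}(ZR_1')+mn$.

Conditioning on the first step gives $\mathbb E_eN^+\le1+(1-R_{ef})\nu^R_f$. Together,
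$$\Gamma^R_{ef}\ge R_{ef}\,\nu_f^R-mn-1 .$$
For the push chain the same argument applies with $N$ in place of $N^+$, because $G_P$ includes the path of length zero. Since $\mathbb E_fN=0$, it gives
$$\Gamma^P_{ef}\ge\mathbb 1_{\{e=f\}}\,\nu^P_f-mn .$$

Non-wrapping steps change the index strictly monotonically, so any $m$ consecutive steps include a wrapping one. Hence $\nu_f\ge\tau_f/m-1$ for both chains. Also, some $e$ has $R_{ef}\ge1/m$. As $0<\ell\le d/m$, for all $k$ and $f$ we get
$$\sum_e\ell_{k,e}(\Gamma^R_{ef}+\Gamma^P_{ef})\ge\frac\ell m\Big(\frac\Lambda m-2\Big)-d(2mn+1)\ge\frac{\ell\Lambda}{m^2}-2d(mn+1).$$
Substituting into (13) proves the lemma. ∎

### A.4 Proof of Theorem 1(b)

Let $t_R$ be the least $t\ge1$ with $\|\Pi^t-\mathbf 1\pi^\top\|_\infty\le1/4$, and define $t_P$ likewise. We use the following bound of Dmitriev and Dynkin [18]: every eigenvalue $\lambda$ of an $m\times m$ stochastic matrix, $m\ge2$, satisfies $|1-\lambda|\sin(\pi/m)\le1-\operatorname{Re}\lambda$.

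**Lemma 3.** *For every $f$, $t_R\le Cm^3\tau^R_f$ and $t_P\le Cm^3\tau_f^P$.*

*Proof.* The two cases are identical, so we treat $R$ and write $\tau=\tau_f^R$. Let $\Pi z=\lambda z$ with $\lambda\ne1$, $|\lambda|\ge1/2$ and $\max_e|z_e|=1$. For $x=1/\lambda$ we have $z=R(x)z$, that is, $(I-R)z=(x-1)R_1z$. Stopping the chain at $f$ gives $|z_e-z_f|\le|x-1|\tau$. Since $\pi^\top z=0$, it follows that $1\le2|x-1|\tau$, and so $|1-\lambda|\ge1/(4\tau)$.

Now start the chain at an update $e$ with $|z_e|=1$. The messages that its node sends to itself form a cycle with one wrapping arrow. Stop when the chain completes this cycle or deviates from it. Completion has probability $p\ge p_0^r$, and at most two steps wrap in either case. Thus $|1-px|\le(1-p)|x|^2$. Taking real parts and multiplying by $|\lambda|^2$ yields
$$p(1-\operatorname{Re}\lambda)\le1-|\lambda|^2 .$$

With the Dmitriev–Dynkin bound, every eigenvalue $\lambda\neq1$ of $\Pi$ therefore satisfies $1-|\lambda|\ge\varepsilon:=p_0^r/(8m\tau)$. The matrix $\Pi-\mathbf 1\pi^\top$ has Frobenius norm at most $2\sqrt m$. Expanding the $t$th power of its Schur form gives
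$$\|\Pi^t-\mathbf 1\pi^\top\|_2\le\sum_{k<m}\binom tk(2\sqrt m)^k(1-\varepsilon)^{t-k}\le m(4t\sqrt m)^me^{-\varepsilon t}.$$
Hence $t_R\le Cm\varepsilon^{-1}\log(m/\varepsilon)$. The logarithm is at most $Cm$ by (11). ∎

For $|x|\le2^{1/t_R}$, the series
$$\check G_R=\sum_{t\ge0}x^t(\Pi^t-\mathbf 1\pi^\top)(I-R_0)^{-1}-I$$
converges, because $\|\Pi^t-\mathbf 1\pi^\top\|_\infty\le2\cdot4^{-\lfloor t/t_R\rfloor}$. Its entries have modulus at most $\alpha_R:=9t_R$. Similarly, the entries of $\check G_P$ are bounded by $\alpha_P:=9t_P$ for $|x|\le2^{1/t_P}$.

Put $\xi=u^\top v\le m$, and take $E=\eta I$ with
$$0<\eta\le\bar\eta:=\frac1{16Q\beta m\alpha_R\alpha_P},\qquad\delta:=\frac{\eta\xi}{2\chi}\le\frac1{32\alpha_R\alpha_P}.$$
Suppose that $M$ has an eigenvalue $1/x$ on $\mathcal S$ with $|x|\le1+\delta$. Then $s\ne0$ by Lemma 1, and the bounds above apply. By (6), an eigenvector satisfies $y=sG_PHz$ and $z=-\eta G_Ry$. In particular $z\neq0$, and we normalize $\max_e|z_e|=1$.

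With $g=\mathbf 1^\top Hz$ we have $y=vg+s\check G_PHz$, so $|y_e|\le4\alpha_P\beta$. Moreover $z=\mathbf 1\bar z+\check z$, where
$$\bar z=-\eta\xi g/s,\qquad\check z=-\eta\,\mathbf 1u^\top\check G_PHz-\eta\,\check G_Ry .$$
It follows that $|\check z_e|\le5\eta m\alpha_R\alpha_P\beta\le5/(16Q)$. Substituting $g=\bar H\bar z+\mathbf 1^\top H\check z$ gives
$$\Big(\frac s{\eta\xi}I+\bar H\Big)\bar z=-\mathbf 1^\top H\check z .$$
Since $\operatorname{Re}s/(\eta\xi)\ge-1/(2\chi)$, the matrix on the left has an inverse of norm at most $2\chi$. Thus $|\bar z|\le10/16$ and $\max_e|z_e|\le15/16$, a contradiction.

Hence $T(\eta I)\le1+1/\delta$ for all $\eta\le\bar\eta$. For $\eta=\bar\eta/2$ we obtain $T(2E)<\infty$ and
$$T(E)\le CQ^2m\,t_Rt_P/\xi .$$
Apply Lemma 3 and (9) at a minimizer of (3). They give $t_R,t_P\le Cn^3\Lambda$ and $\xi\ge(1+\Lambda)^{-2}$, which proves the first bound. On an undirected network, (12) gives $t_P\le Cn^5$ and $\xi\ge\min_fv_f\ge1/(Cn^2)$, which proves the second. ∎

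## Appendix B: Proof of Theorem 2

The upper bound follows from (4) and (11). For the lower bound, put $\vartheta=\sqrt{(r-1)/(2\Delta)}>1$ and $k=\lfloor d_g/2\rfloor$. We construct an order with $\Lambda\ge\vartheta^{k-2}$. We may assume $k\ge3$, since $\Lambda\geq1$.

Choose two nodes at distance $d_g$, called centers, and let $D(i)$ be the distance from $i$ to the nearer one. List the nodes by nondecreasing $D$. An epoch has two passes through this list. In the first pass each node makes a *single* update. In the second it makes a *burst* of $r-1$ consecutive updates.

Let $\Psi=\vartheta^{D(i)+1}$ at the single update of $i$, and $\Psi=\vartheta^{D(i)}$ at its burst updates. Consider one step of the pull chain.

- A single update reads its own node's burst, bursts of later neighbors, and single updates of earlier neighbors. So $\Psi$ cannot increase.
- A burst update other than the first reads only its predecessor. So $\Psi$ is unchanged.
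- The first burst update reads at most $\Delta$ single updates, which multiply $\Psi$ by at most $\vartheta^2$. Its other messages come from bursts of earlier neighbors and do not increase $\Psi$. If $D(i)\ge1$, at least $r-1$ of them divide $\Psi$ by $\vartheta$.

Since $\Delta(\vartheta^2-1)\le(r-1)(1-1/\vartheta)$, the process $\Psi$ is a supermartingale outside the set $O$ of burst updates of the centers. One step from $O$ gives $\Psi\le\vartheta^2$. By optional stopping, each excursion from $O$ reaches a node with $D\ge k$ with probability at most $\vartheta^{2-k}$. The expected time to reach such a node from $O$ is therefore at least $\vartheta^{k-2}$.

For any update $f$, one center is at distance at least $k$ from the node of $f$. Every path from that center to $f$ passes through a node with $D=k$. Thus $\tau_f^R\ge\vartheta^{k-2}$ for all $f$, and (4) completes the proof. ∎

## Appendix C: Proof of Theorem 3

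### C.1 Reduction to a potential

Fix speeds and phases with $J\ge3$ stragglers, indexed by $j$ modulo $J$. Let $g_j$ be the distance along the ring from straggler $j$ to straggler $j+1$, and let $g^*=\max_jg_j$. Let $c_j^\pm$ be the quantities of Section 5 for this segment. Forwarding a message across the segment shows that $p_0^{g_j}\le c_j^\pm\le r$. Define
$$X_j=\log(c_j^-/c_j^+),\qquad V_0=0,\qquad V_{j+1}=V_j+X_j\quad(j\in\mathbb Z).$$
Then $|X_j|\le Cg_j$. Let $w_J$ be piecewise linear with $w_J(j/J)=V_j$. We claim that
$$\log T^\star=\mathcal D(w_J)+\mathcal O(g^*+\log n).\tag{14}$$

By (4) and (12), it suffices to estimate $\min_f\tau_f^R$. The repeated trials of Appendix A.1 show that $\tau_f^R$ is within a factor $e^{\mathcal O(g^*)}$ of the worst expected time to reach the straggler nearest to $f$. They also show that the expected time until the next visit to a straggler is always at most $e^{\mathcal O(g^*)}$. So we may take a straggler as the target and observe the pull chain only at stragglers.

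Reducing times modulo 1 does not change the law of the sequence of visited nodes, and it makes each straggler a single state. The buffer of straggler $j$ has some size $n_j\le3r$. It contains one message from each update, modulo 1, of each neighbor. The observed process is therefore a Markov chain. It moves from $j$ to $j+1$ with probability $c_j^+/n_j$, moves to $j-1$ with probability $c_{j-1}^-/n_j$, and otherwise stays.

Kill this chain at straggler $k$. It becomes a birth-and-death chain on $\{k,\dots,k+J\}$ absorbed at both ends. It is reversible with weights $n_je^{-V_j}$, and the edge $(j,j+1)$ has conductance
$$c_j^+e^{-V_j}=c_j^-e^{-V_{j+1}}.$$

Let $Z_j$ be the expected number of visits to $j$ when starting from $j$. It equals the weight of $j$ times the effective resistance from $j$ to the two ends [17]. That resistance lies between one half of and all of the smaller one-sided resistance. Each one-sided resistance is a sum of at most $n$ terms $e^{V_i}/c_i^+$. Consequently
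$$\log Z_j=\min\Big\{\max_{k\le i\le j}V_i,\ \max_{j\le i\le k+J}V_i\Big\}-V_j+\mathcal O(g^*+\log n).$$
The worst expected absorption time lies between $\max_jZ_j$ and $\sum_jZ_j$. Maximizing over $j$ and minimizing over $k$ gives (14), since rounding the points in (5) down to multiples of $1/J$ costs only $\mathcal O(g^*)$.

### C.2 The limit law

Let $q=\Pr(a_i=1)$. Extend the speeds and phases to an infinite i.i.d. sequence, and consider the segments between its successive stragglers. The value $X_j$ is a function of the length of segment $j$, its speeds, and the differences $\varphi_{i+1}-\varphi_i$ modulo 1 along its edges. These differences are i.i.d. uniform and independent of the speeds. Hence the $X_j$ are i.i.d.

Reflecting a segment preserves its law and exchanges $c^+$ and $c^-$, so $X_j$ is symmetric. Its variance $\varsigma^2$ is finite because $g_j$ is geometric. Some speed $a\ge2$ has positive probability. The configuration of Section 5.1 (if $a\geq3$) or of Section 5.2 (if $a=2$) then has positive probability, and so $\varsigma>0$.

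On the ring formed by the first $n$ nodes, all segments except the one that closes the ring belong to this sequence. The closing segment changes $w_J$ by $\mathcal O(g^*)$. Moreover, $J/n\to q$ in probability, and $g^*=\mathcal O(\log n)$ with probability tending to one. Donsker's theorem with a random index [19, Section 14] gives
$$w_J/\sqrt n\ \longrightarrow\ \varsigma\sqrt q\,B\quad\text{in distribution in }C[0,1].$$
The functional $\mathcal D$ is positively homogeneous and 4-Lipschitz in the uniform norm. By (14), the limit in Theorem 3 holds with $\sigma=\varsigma\sqrt q$.

Finally, $\mathcal D(B)$ is finite by continuity. Almost surely, each of $(0,\frac12)$ and $(\frac12,1)$ contains points $t_1<t_2<t_3$ with $B(t_2)<\min\{B(t_1),B(t_3)\}$. Every interval $[o,o+1]$ with $0\le o\le1$ contains the second triple or the translate by 1 of the first. Hence $\mathcal D(B)>0$. ∎
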